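# The Lifetime of Diversity in a Finite Human-AI Training Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many generations of retraining does it take for an AI to lose the diversity of its users? We study the model of Castro, Gao, and Martin, in which users pay to communicate their preferences and the AI returns a posterior mean. In our version, each generation has $N$ users, and the next prior is the empirical distribution of their outputs. Suppose that everyone uses the AI, preferences are bounded, and Gaussian or token prompts have a marginal cost that is not too small. We prove that all outputs then become identical in expected time polynomial in $\log N$ and the inverse cost. The bound is dimension-free and lets tastes and skills change arbitrarily. For a Gaussian population, collapse takes polylogarithmically many generations, whereas sampling error alone takes order $N$.

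We also describe the whole spiral when preferences have a density bounded above and below on an interval, the interaction cost $\lambda$ is small, and $N$ is between a large power of $1/\lambda$ and a stretched exponential of it. Outputs are preferences clipped to a shrinking window, which closes after $1/\lambda$ generations, up to factors polylogarithmic in $N$. In this regime, costs that start small and fall like $t^{-\gamma}$ preserve diversity if $\gamma>1$ but not if $\gamma<1$. Manual work produces recurring cycles, and injected human data matter in the long run only through their two extremes.

## 1. Introduction

Content made with generative AI is becoming training data for the next generative AI. Castro, Gao, and Martin (2023), henceforth CGM, showed that this loop can destroy diversity even if the AI makes no statistical error. Their users economize on prompting and accept outputs that lean toward what the AI expects, and the next AI expects those outputs even more. For a symmetric, atomless, bounded population on the line, CGM prove that all outputs eventually coincide. They call this a death spiral.

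Whether the spiral matters depends on its speed. Consider a firm that retrains a writing assistant once a year on a billion of its outputs. Collapse caused by sampling error takes a number of generations proportional to the sample size (Seddik et al. 2024, Suresh et al. 2024), so the firm can ignore it. CGM's theorem gives no explicit collapse time. It also leaves out multidimensional preferences, differences in prompting skill, and tastes that respond to the AI, which they list as open directions. Our first question is:

*How long does diversity last when users prompt rationally, and does more data buy more time?*

The remedies raise a similar difficulty. CGM show that some sequences of falling interaction costs preserve diversity and others do not, without locating the boundary. Their findings that manual work creates cycles, and that a little unusual data is worth more than a lot of typical data, come from simulations. Our second question is:

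*What does the spiral look like while it unfolds, and what does each remedy do to it?*

We study both questions with one change to CGM's loop. Each AI is trained on finitely many outputs, one per user.

### 1.1. Contributions

Our main result is that data buy very little time. With bounded preferences and no manual work, the expected time to complete collapse is polynomial in $\log N$ and the inverse marginal cost of prompting (Theorem 1). This holds in every dimension, for arbitrary changing tastes, and for both Gaussian signals and prompts made of independent tokens. For a Gaussian population, the collapse time lies between $c\log N/\log\log N$ and a power of $\log N$ (Theorem 2). The speed comes from rational effort. In a population of two communities, users who hold their effort fixed keep the communities apart exponentially longer than users who optimize it (Proposition 1).

We then describe the loop in one dimension, for a density bounded above and below on an interval, a small interaction cost $\lambda$, and many users (Assumption 1). The AI serves users almost perfectly inside a window and sends everyone else to the nearest edge. The window closes in $1/\lambda$ generations, up to factors polylogarithmic in $N$ (Theorem 3).

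In the same regime, we analyze CGM's three remedies. For costs that fall as a power of time, the critical pace is $1/t$ (Theorem 4). Manual work makes the window close and reopen repeatedly (Theorem 5). Injected human data hold the window open exactly as far as their two extreme points (Theorem 6).

All of these results concern finite $N$. They do not decide CGM's conjecture for a continuum of Gaussian users. The exponents in our bounds are large and not optimized, so the results describe scaling and are not numerical forecasts.

## 2. Literature review

*Related studies on model collapse.* Shumailov et al. (2024) show that recursive training removes the tails of a distribution. Seddik et al. (2024) and Suresh et al. (2024) obtain collapse times that grow linearly with the sample size for maximum-likelihood learners. Imposed sampling biases or truncation also reduce diversity (Alemohammad et al. 2024, Dohmatob et al. 2024), and retaining real data can prevent collapse (Bertrand et al. 2024, Gerstgrasser et al. 2024). In our setting, users control the distortion through their effort, and we derive the rate from their incentives.

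*Related studies on human-AI interaction.* CGM is the closest work. The user's problem, the self-training loop, and the three remedies are theirs. Baumann et al. (2026) and Le (2026) study equilibria in which people choose between their own effort and a degrading model. That some users must keep working unaided for the AI to stay useful appears in those papers and goes back to Grossman and Stiglitz (1980). We show that this force produces cycles in CGM's loop.

*Related studies on the mathematical approach.* With an empirical prior, the AI's output is a softmax average of its training examples. Repeated averaging of this kind appears in blurring mean shift (Cheng 1995) and in self-attention, where separated clusters survive for exponentially long times (Geshkovski et al. 2024). Proposition 1 exhibits that familiar metastability, and Theorem 1 shows that rational effort removes it. Our tools are classical: Gaussian isoperimetry, the filtering equation for a posterior mean, and the relation between information and estimation error of Guo et al. (2005).

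## 3. Model Setup

In round $t=0,1,\ldots$, the AI holds a *corpus* $X_t$, a finite multiset in $\mathbb R^d$. Its prior is the empirical distribution of $X_t$. There are $N\ge2$ users. A user with preference, or type, $\theta$ chooses an effort level and sends a random prompt. Given the types and the past, prompts are independent across users. The AI returns the posterior mean $g$. As in CGM, it uses effort to interpret the prompt and does not treat effort as evidence about $\theta$.

The user minimizes her fidelity error $\mathcal E=\mathbb E|g-\theta|^2$ plus a communication cost $\mathcal C$. Ties are resolved by any measurable rule. A *silent* user exerts no effort, pays nothing, and receives the mean of the corpus. We consider two ways of prompting.

- **Gaussian prompts.** The user chooses a precision $u\ge0$ and sends $s=\theta+Z/\sqrt u$, where $Z\sim\mathcal N(0,I_d)$. The cost $\mathcal C(u)$ is continuously differentiable. The *baseline cost* is CGM's: $\mathcal C(u)=\lambda\mathcal I(u)$, where $\mathcal I(u)$ is the mutual information between $s$ and a type drawn from the population $P$.
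- **Token prompts.** The user chooses a length $n\ge0$ and sends $n$ independent tokens from a distribution $Q(\cdot\mid\theta)$ on a finite vocabulary. Each $\log Q(w\mid\cdot)$ is $K$-Lipschitz on the unit ball. Softmax models with bounded word embeddings are an example.

The $N$ outputs form $X_{t+1}$. The *lifetime* $T$ is the first $t$ at which all points of $X_t$ coincide. This state is absorbing. Until Section 6, everyone uses the AI and no other data enter. We say that users are *sampled from $P$* if $X_0$ consists of $N$ independent draws from $P$ and every round has $N$ fresh independent types from $P$.

### 3.1. Discussion of the Model

The empirical distribution is the nonparametric maximum-likelihood estimate, so our AI has no capacity constraint or regularization. The only departure from CGM's loop is that it cannot see more outputs than were produced. This makes the sample size a parameter and permits a direct comparison with statistical model collapse.

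Theorem 1 asks only that marginal costs not be too small. For Gaussian prompts, the condition is $\mathcal C'(u)\ge\kappa/(1+u)$, so a doubling of precision may cost only a constant. The baseline cost satisfies it with $\kappa$ proportional to $\lambda$ for Gaussian populations and for bounded densities on an interval (Section A).

## 4. The Speed of the Homogenization Spiral

Below, $c$ and $C$ are positive constants that may change between occurrences. Constants that appear as exponents are absolute.

### 4.1. Bounded preferences

**Theorem 1 (Collapse in polylogarithmic time).** *Let $\kappa\in(0,1]$. Suppose that the $N$ points of $X_0$ and all types lie in the unit ball of $\mathbb R^d$. Types and cost functions may differ across users and rounds and may depend on the past in any way.*

1. *With Gaussian prompts and $\mathcal C'(u)\ge\kappa/(1+u)$, we have $\mathbb E[T]\le C\kappa^{-42}(\log N)^{15}$, where $C$ is absolute.*
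2. *With token prompts in which each token costs at least $\kappa$, we have $\mathbb E[T]\le C\kappa^{-14}\log N$, where $C$ depends only on $K$.*

To see why, note that the gain from additional prompting is bounded by a multiple of the AI's posterior variance. A rational user therefore stops while the AI is still uncertain, and an uncertain AI returns a point strictly inside the convex hull of its corpus.

This holds only on average, while the boundary of the next corpus is set by the luckiest of $N$ users. A second round deals with them. Small changes in a prompt cause small changes in the output, so outputs that land at the boundary tend to come with others just behind them. The next AI cannot separate the two groups at any effort that users will pay for. It averages them, and that part of the boundary is lost for good.

Because types may depend on the past, Theorem 1 covers tastes that drift toward the AI's outputs. It also covers users who deliberately move away from them, as long as they stay in the ball.

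### 4.2. The Gaussian population

**Theorem 2 (The death spiral for Gaussian users).** *Fix $d$, $\lambda>0$, and a nondegenerate Gaussian $P$ on $\mathbb R^d$. Let users be sampled from $P$ and send Gaussian prompts at the baseline cost. With probability tending to one as $N\to\infty$,*
$$c\,\frac{\log N}{\log\log N}\le T\le(\log N)^{C}.$$

CGM prove that a continuum of Gaussian users never collapses in finite time. Theorem 2 shows how little of that protection remains in a finite population. Unusual users do prolong diversity, but only for a number of generations that is polylogarithmic in the size of the population.

### 4.3. The driver: rational effort

One might attribute fast collapse to the posterior mean alone. The next result shows that the users' response is needed. It compares rational users with users who keep a precision of $1/\lambda$, the order chosen in CGM's static Gaussian model.

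**Proposition 1 (Fixed effort lasts exponentially longer).** *Let users be sampled from the uniform distribution on $[-1,-\frac12]\cup[\frac12,1]$, with Gaussian prompts and $N=\lceil\lambda^{-k}\rceil$ for a fixed $k\ge1$. If they optimize at the baseline cost, then $\mathbb E[T]\le\lambda^{-43}$ for small $\lambda$. If they all use $u=1/\lambda$, then $T\ge e^{c/\lambda}$ with probability tending to one as $\lambda\to0$.*

At a fixed precision, the AI almost never confuses the two communities. Rational users do not pay for that much reliability, and the confusion that they tolerate becomes training data.

## 5. The Shape of the Spiral

We now specialize the model in order to obtain matching bounds.

**Assumption 1 (Low friction).** Users are sampled from a density on $[-1,1]$ that is bounded above and below by positive constants. They send Gaussian prompts at the baseline cost. For a sufficiently large absolute constant $A$,
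$$\lambda^{-A}\le N\le\exp(\lambda^{-1/A}).$$

Limits are taken as $\lambda\to0$, with the density fixed. The *window* at round $t$ is the interval $[\min X_t,\max X_t]$, and $\Pi_t(\theta)$ is its closest point to $\theta$. We write $Y_t(\theta)$ for the output of type $\theta$.

**Theorem 3 (The closing window).** *Under Assumption 1, the following hold.*

1. *With probability tending to one, for all $t\le N$ and all $\theta\in[-1,1]$,*
$$\mathbb E\big[(Y_t(\theta)-\Pi_t(\theta))^2\mid X_t\big]\le\lambda^{1/5},\tag{1}$$
*and each edge of the window moves inward by at most $C\sqrt{\lambda\log(1/\lambda)}$ per round.*
2. *With probability tending to one, $T\ge c/(\lambda\log(1/\lambda))$. Moreover, $\mathbb E[T]\le(\log N)^C/\lambda$.*

When $N$ is a power of $1/\lambda$, the lifetime is therefore $\lambda^{-1+o(1)}$.

Item 1 shows that the loop censors preferences. A user in the interior of the window gets almost exactly what she wants, even late in the spiral. Users outside it pile up at the two edges, in line with the side modes in CGM's simulations. A firm that monitors only its mainstream users will see little change until an edge reaches them.

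## 6. Mitigation Strategies

### 6.1. Falling interaction costs

Let round $t$ have cost $\lambda_t=\lambda_0(1+t)^{-\gamma}$ and $N_t=\lceil\lambda_t^{-A}\rceil$ users, and let $X_0$ consist of $N_0$ draws. The rest of Assumption 1 is unchanged.

**Theorem 4 (The critical pace is $1/t$).**

1. *If $0<\gamma<1$, then $T<\infty$ almost surely, for every $\lambda_0>0$.*
2. *If $\gamma>1$, then with probability tending to one as $\lambda_0\to0$, every type has expected loss at most $C\lambda_0\log(1/\lambda_0)$ in every round.*

Up to logarithmic factors, each generation uses up an amount of the window proportional to its interaction cost. What matters is the sum of costs over time. Below the critical pace, collapse occurs even though costs vanish and the corpus grows without bound. We leave the case $\gamma=1$ open.

### 6.2. Manual work

As in CGM, suppose that a user works alone and outputs $\theta$ whenever her optimal loss with the AI exceeds $\Gamma$. A *revival* of an edge is a round in which that edge moves outward.

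**Theorem 5 (Manual work creates cycles).** *Under Assumption 1, fix $\Gamma\in(0,1)$. With probability tending to one, the following hold during the first $N$ rounds, as do the mirror statements for the lower edge.*

1. *At each revival, the upper edge jumps from $1-\sqrt\Gamma+o(1)$ to $1-o(1)$.*
2. *The wait for its first revival, and the wait from each revival to the next, lie between $c/(\lambda\log(1/\lambda))$ and $(\log N)^C/\lambda$.*
3. *Inequality (1) holds for every user of the AI in every round with no revival of either edge in the preceding $5\lambda^{-3/4}$ rounds.*

The exceptions in item 3 are a vanishing fraction of the rounds. While the window is wide, nobody beyond it works alone, so it closes. Once the most extreme users give up on the AI, one of their outputs reopens it. Cheaper interactions lengthen the cycle, but its amplitude stays at $\sqrt\Gamma$.

### 6.3. Human data

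Suppose again that everyone uses the AI, and fix $-1\le a<b\le1$. Each corpus, including $X_0$, is supplemented with at most $N$ human examples from $[a,b]$, among them $a$ and $b$.

**Theorem 6 (Only the extremes matter).** *Under Assumption 1, with probability tending to one, the following holds for all $(\log N)^C/\lambda\le t\le N$. Every type's output is within $C\lambda^{1/5}$, in mean square, of her preference clipped to $[a,b]$.*

For uniform preferences, the population variance is $1/3$. Supplying half of every corpus from the central half of the population sustains an output variance of $1/6+o(1)$. Supplying only the two examples $\pm1$ sustains $1/3-o(1)$. Users fill in the interior themselves, so human data are needed only where the AI would have to extrapolate.

## 7. Conclusions

In a finite version of CGM's loop, rational prompting ends diversity in time polylogarithmic in the amount of data. For bounded preferences, this survives many dimensions, unequal skills, changing tastes, and a different prompting technology. In the low-friction regime on an interval, the spiral is a closing window, and each remedy can be understood through its effect on the edges.

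Our AI returns a posterior mean and never leaves the convex hull of its data. Models that extrapolate or add randomness may behave differently. The true exponent of $\log N$ in Theorem 2 and the shape of the window in several dimensions remain to be found.

---

# Online Supplement

## A. Users' Optimal Decisions

We write $\langle\cdot\rangle$ for a posterior average, $\Sigma$ for the posterior covariance, and $V=\operatorname{tr}\Sigma$. The distance from $\theta$ to $X_t$ is $D_t(\theta)$. For Gaussian prompts, the Jacobian of $g$ with respect to $Z$ is $\sqrt u\,\Sigma$. Optimal efforts exist, because the fidelity error is bounded and continuous and the cost diverges.

For a Gaussian population with covariance $S$, we have $\mathcal I(u)=\frac12\log\det(I+uS)$. For a bounded density on $[-1,1]$, Guo et al. (2005) give $\mathcal I'(u)=\frac12\operatorname{mmse}(u)$, where $\operatorname{mmse}(u)$ is the least mean squared error in estimating a type drawn from $P$. The best linear estimator gives $\operatorname{mmse}(u)\le1/(1+u)$, so $\mathcal I(u)\le\frac12\log(1+u)$. If $h$ is the differential entropy of $P$, the maximum-entropy inequality gives $2\pi e\operatorname{mmse}(u)\ge e^{2h-2\mathcal I(u)}$. In both cases,
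$$\frac{c}{1+u}\le\mathcal I'(u)\le\frac{C}{1+u}.\tag{2}$$

**Lemma 1.** *Consider Gaussian prompts and a corpus of $n$ points in a ball of radius $\rho$, at distance $D$ from $\theta$. Let $\ell=\log 2n$.*

(i) *For all $u>0$, $\;|\mathcal E(u)-D^2|\le6\rho\sqrt{\ell/u}+2\ell/u$.*

(ii) *An optimal $u>0$ satisfies $2\,\mathbb E[V|g-\theta|^2]\ge\mathcal C'(u)$.*

(iii) *If $\rho\le1$ and $\mathcal C'(u)\ge\kappa/(1+u)$ with $\kappa\le1$, then an optimal $u$ is at most $C\ell/\kappa^2$.*

*Proof.* (i) Center the ball at the origin. The posterior weights are proportional to $e^{-H_j}$, where $H_j=\frac u2|x_j-\theta|^2-\sqrt u\,Z\cdot x_j$. Their entropy is at most $\log n$, so $\langle H\rangle\le\min_jH_j+\log n$. Since $\mathbb E\max_j|Z\cdot x_j|\le\rho\sqrt{2\ell}$,
$$0\le\mathbb E\langle|x-\theta|^2\rangle-D^2\le4\rho\sqrt{2\ell/u}+2\ell/u.$$
Gaussian integration by parts gives $\sqrt u\,\mathbb EV=\mathbb E[Z\cdot g]\le\rho\sqrt{2\ell}$. The claim follows from $\mathcal E=\mathbb E\langle|x-\theta|^2\rangle-\mathbb EV$.

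(ii) Write $g=G(u\theta+\sqrt uZ,u)$, where $G(y,u)$ is the mean under weights proportional to $e^{y\cdot x_j-u|x_j|^2/2}$. Differentiation gives $\nabla G=\Sigma$ and $\partial_uG+\frac12\Delta G=-\Sigma G$. For $f=|G-\theta|^2$, integration by parts gives
$$\mathcal E'(u)=\mathbb E\big[\partial_uf+\theta\cdot\nabla f+\tfrac12\Delta f\big]=\mathbb E\big[\operatorname{tr}\Sigma^2-2(g-\theta)^{\top}\Sigma(g-\theta)\big].$$
Now use the first-order condition $\mathcal E'(u)=-\mathcal C'(u)$.

(iii) If $u\ge4\ell$, halving $u$ saves at least $\kappa\log\frac32$. By (i), it adds at most $C\sqrt{\ell/u}$ to the error. ∎

**Lemma 2.** (i) *If $F$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector and $\xi>0$, then*
$$\mathbb P(r<F\le r+\xi)\ge\tfrac13\min\{1,\xi/\Lambda\}\,\mathbb P(F\le r)\,\mathbb P(F>r).$$

(ii) *Let $I$ and $O$ be disjoint sets, and let independent variables $Y_i$ satisfy $\mathbb P(Y_i\in O)\ge q\,\mathbb P(Y_i\in I)$ with $q\le1$. With probability at least $q/4$, at least a fraction $q/4$ of the variables in $I\cup O$ lie in $O$. (This holds vacuously if there are none.)*

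*Proof.* (i) Let $\Phi$ be the standard normal distribution function. Gaussian isoperimetry (Borell 1975) states that $\mathbb P(F\le r)=\Phi(y)$ implies $\mathbb P(F\le r+\xi)\ge\Phi(y+\xi/\Lambda)$. Integrating $\Phi'\ge\frac12\Phi(1-\Phi)$ gives $\Phi(y+x)-\Phi(y)\ge(1-e^{-x/2})\Phi(y)(1-\Phi(y))$ for $x\ge0$.

(ii) Given which variables lie in $I\cup O$, the fraction belongs to $[0,1]$ and has mean at least $q/(1+q)\ge q/2$. ∎

The next lemma contains all that Theorem 1 needs from the prompting technology.

**Lemma 3.** *In the setting of Theorem 1, there is $M\ge2$, of the form $C\kappa^{-3}\log N$ for Gaussian prompts and $C/\kappa$ for token prompts, such that every user who is not silent has the following properties.*

(a) *$\mathbb EV\ge1/M$.*

(b) *With probability at least $1-1/(2N)$, her log-likelihood is $M$-Lipschitz on the corpus.*

(c) *Let $z\in\mathbb R^d$ and $r\in(0,1]$ be such that $|g-z|\le r$ implies $V\le3r$. If $p=\mathbb P(|g-z|\le r)$, then $\mathbb P(r<|g-z|\le Mr)\ge\frac rM\,p(1-p)$.*

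*Proof.* *Gaussian prompts.* Let $\ell=\log2N$, so that $u\le C\ell/\kappa^2$. Lemma 1(ii) gives $8\,\mathbb EV\ge\kappa/(1+u)$, which is (a). By a union bound, with probability at least $1-1/(2N)$ we have $|Z\cdot(x_j-x_k)|\le\sqrt{6\ell}\,|x_j-x_k|$ for all pairs of corpus points. The Lipschitz constant in (b) is then at most $2u+\sqrt{6\ell u}$. Finally, $V\le1$, so $|g-z|$ is $\sqrt u$-Lipschitz in $Z$. Lemma 2(i) gives (c).

*Token prompts.* Comparison with silence gives $n\le4/\kappa$, and (b) holds with constant $nK$. Deleting or replacing one token multiplies the likelihood by a function $f$ with $\log f$ $2K$-Lipschitz. This changes $g$ by $\operatorname{Cov}(x,f(x))/\langle f\rangle$, whose norm is at most $K'V$ with $K'=2Ke^{4K}$. Deleting the last token saves $\kappa$, so $\kappa\le4K'\,\mathbb EV$, which is (a).

For (c), replace the tokens one at a time by independent copies. With probability $p(1-p)$, the output starts within distance $r$ of $z$ and ends farther away. At its first exit, it is within distance $(1+3K')r$ of $z$. Each intermediate prompt has the law of the original one, so $p(1-p)\le n\,\mathbb P(r<|g-z|\le(1+3K')r)$. ∎

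## B. Results in Section 4

*Proof of Theorem 1.* Take $M$ from Lemma 3 and set
$$r=\frac1{6M^2},\qquad q=\frac r{2M^2},\qquad\epsilon=\frac{qr^2}{50}.$$
Fix a starting round, and let $B(o,\rho)$ be the smallest ball containing the corpus. If $\rho^2<1/M$, then $V<1/M$ for every prompt. By Lemma 3(a), everyone is silent and the loop collapses in one round. Assume that $\rho^2\ge1/M$. We show that $\rho^2$ falls by a definite amount within a phase of fixed length.

Let $\delta(x)=\rho^2-|x-o|^2$. The convex hulls of the corpora are nested, so $\delta\ge0$ on all later corpora. For a convex combination $y=\sum_jw_jx_j$,
$$\delta(y)=\sum_jw_j\big(\delta(x_j)+|x_j-y|^2\big).\tag{3}$$
In particular, every posterior satisfies $V\le\delta(g)$.

*Step 1: anchors.* An *anchor* is a point $z$ of the starting corpus with $\delta(z)\le\epsilon$. It *dies* if some later corpus has no point $x$ with $\delta(x)\le\epsilon$ and $|x-z|\le2\sqrt\epsilon$.

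Let $y$ be a point of a later corpus with $\delta(y)\le\epsilon$. By (3), every earlier corpus of the phase has a point $x$ with $\delta(x)\le\epsilon$ and $|x-y|\le\sqrt\epsilon$. Hence $y$ is within $\sqrt\epsilon$ of an anchor that has not died.

*Step 2: an anchor farther than $r$ from the current corpus mean dies within two rounds with probability at least $q/8$.* Let $z$ be such an anchor, and condition on the types in the first round. Silent users never land in $B(z,r)$. For any other user, $|g-z|\le r$ implies
$$V\le\delta(g)\le\epsilon+2r\le3r\le1/(2M).$$
Since $V\le1$, Lemma 3(a) gives $\mathbb P(|g-z|>r)\ge1/(2M)$. By Lemma 3(c), her probability of landing in the ring $B(z,Mr)\setminus B(z,r)$ is at least $q$ times her probability of landing in $B(z,r)$. By Lemma 2(ii), with probability at least $q/4$, the ring holds at least a fraction $q/4$ of the outputs in $B(z,Mr)$.

Suppose that this happens. With probability at least $1/2$, all log-likelihoods in the second round are $M$-Lipschitz. Each likelihood then varies by a factor of at most $e^{2M^2r}<2$ on the corpus points in $B(z,Mr)$. Every posterior therefore puts mass at least $q/8$ outside $B(z,r)$, and
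$$\delta(g)+|g-z|^2\ge V+|g-z|^2=\langle|x-z|^2\rangle\ge qr^2/8>5\epsilon.$$
No output has both $\delta(g)\le\epsilon$ and $|g-z|\le2\sqrt\epsilon$, so $z$ dies.

*Step 3: the ball shrinks.* If two anchors are more than $2r$ apart, then at the start of each two-round block one of them is farther than $r$ from the mean. Let the phase consist of $\lceil16\log(2N)/q\rceil$ blocks. A given such pair survives it with probability at most $1/(4N^2)$. With probability at least $1/2$, all surviving anchors are therefore within $2r$ of each other.

On this event, every point $y$ of the final corpus with $\delta(y)\le\epsilon$ lies within $3r$ of one anchor $z$. If there is no such point, $\rho^2$ has fallen by $\epsilon$. Otherwise, $|z-o|^2\ge1/M-\epsilon\ge16r^2$, and we move the center by $\epsilon/4$ toward $z$. The squared distance to the new center is at most $\rho^2-\epsilon r/2+\epsilon^2/16$ for points within $3r$ of $z$. It is at most $\rho^2-\epsilon/2+\epsilon^2/16$ for the others. In all cases, $\rho^2$ falls by at least $\epsilon r/4$.

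Since $\rho\le1$ and never increases, the expected number of phases is at most $C/(\epsilon r)$. Hence
$$\mathbb E[T]\le\frac{C\log N}{q\epsilon r}\le CM^{14}\log N.$$
Substituting the two values of $M$ proves both items. ∎

*Proof of Theorem 2.* Center $P$ at zero and let $B=C\sqrt{\log N}$. With probability tending to one, $X_0$ and all types in the first $N$ rounds lie in the ball of radius $B$. We may therefore replace any draw outside this ball by zero.

*Upper bound.* Dividing lengths by $B$ turns the cost into $\lambda\mathcal I(u/B^2)/B^2$. By (2), Theorem 1 applies with $\kappa=c/B^4$ and gives $\mathbb E[T]\le C(\log N)^{99}$. Markov's inequality gives $T\le(\log N)^{100}$ with probability tending to one.

*Lower bound.* Choose points $\pm a$ with $|a|=c\sqrt{\log N}$ such that the density exceeds $N^{-1/2}$ within distance one of each. Lemma 1(i) with $u=(\log N)^2$ shows that every user's optimal loss is at most $D_t(\theta)^2+C\log\log N$. A user within $1/B$ of $a$ therefore has
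$$\mathbb E|Y-a|^2\le D_t(a)^2+C\log\log N.$$
By Markov's inequality, she achieves $|Y-a|^2\le D_t(a)^2+2C\log\log N$ with probability at least $c/B^2$. Each round contains such an output, except with probability $e^{-N^{1/3}}$. The same holds for $-a$.

Thus, with probability tending to one, $D_t(\pm a)^2\le1+Ct\log\log N$ for all $t\le N$. At time $T$, one of the two distances is at least $|a|$. ∎

*Proof of Proposition 1.* The first claim follows from (2) and Theorem 1. For the second, let $u=1/\lambda$ and consider the first $e^{u/2000}$ rounds. With probability tending to one, $X_0$ and every round contain both communities, and every signal is within $1/20$ of its type.

Suppose that the corpus has points of both signs, all with absolute value at least $x\ge0.45$. A signal from the positive community is within $0.6$ of every positive point and at least $0.9$ from every negative point. The negative points have posterior mass at most $Ne^{-u/5}$, so the output is at least $x-2Ne^{-u/5}$. The negative community is symmetric. The total decrease of $x$ from $1/2$ over these rounds is $o(1)$, so both signs persist. ∎

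## C. Results in Section 5

Assumption 1 holds, $\lambda$ is small, and $L=\log N$. Thus $L\ge\log(1/\lambda)$, and each power of $L$ that we use is smaller than $\lambda^{-1/100}$. To cover Section 6, the lemmas allow *human points* in $[-1,1]$, meaning manual outputs or injected examples. Every corpus has at most $2N$ points.

A quantity is *negligible* if it is $O(e^{-L^2/4})$. It is then smaller than any power of $\lambda$ or $1/N$. Noise is *typical* if $|Z|\le L$, which fails with negligible probability. We use the following fact repeatedly: corpus points whose log-likelihood is at least $L^2/2$ below that of another corpus point have negligible total posterior mass.

Lemma 1 and (2) give three bounds. With $\alpha=C\lambda\log(1/\lambda)$,
$$u\le\frac{CL}{\lambda^2}\le\lambda^{-3},\qquad\mathbb E(Y-\theta)^2\le D_t(\theta)^2+\alpha,\tag{4}$$
$$\mathbb E\big[V(g-\theta)^2\big]\ge\frac{c\lambda}{1+u}\quad\text{if }u>0.\tag{5}$$
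The second bound in (4) comes from comparison with $u=\lambda^{-3}$. It also bounds the optimal loss with the AI, and it holds trivially for manual outputs.

Let $\nu_t$ be the law of one user's output in round $t$, given the past. A round is *representative* if every interval with $\nu_t$-mass at least $\lambda^{20}$ receives at least half its expected number of outputs. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds by $2e^{-2Nx^2}$ the probability that an empirical distribution function errs by more than $x$. A round therefore fails to be representative with probability at most $2e^{-\sqrt N/8}$. With the same failure probability, $D_0\le\lambda$ on $[-1,1]$.

**Lemma 4.** *In a representative round, the following hold.*

(i) *$D_{t+1}(x)^2\le D_t(x)^2+3\alpha$ for every $x\in[-1,1]$.*

(ii) *If $x\in X_t$ and $\sqrt\lambda L/2\le\xi\le1$, then a share at least $c\xi$ of $X_{t+1}$ lies within $\xi$ of $x$.*

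*Proof.* (i) By (4), users within $\lambda$ of $x$ have $\mathbb E(Y-x)^2\le D_t(x)^2+2\alpha$. Each of them achieves $(Y-x)^2\le D_t(x)^2+3\alpha$ with probability at least $\alpha/5$. The corresponding interval has $\nu_t$-mass at least $c\lambda\alpha$.

(ii) Users within $\xi/8$ of $x$ have $\mathbb E(Y-\theta)^2\le\xi^2/32$. They land within $\xi$ of $x$ with probability at least $7/8$. ∎

**Lemma 5 (The edge retreats).** *Let $R$ and $m$ be the maximum and mean of $X_t$, and let $w=\sqrt\lambda L$. Suppose that $R-m\ge4w$, or that $R-m\ge\lambda/L$ and $X_t\subset[R-8w,R]$. Given the past, with probability at least $L^{-C}$, either $\max X_{t+4}\le R-\lambda L^{-C}$ or a human point above $R-\sqrt\lambda$ enters one of $X_{t+1},\dots,X_{t+4}$.*

*Proof.* Call $\delta=R-x$ the *depth* of $x$. We may stop as soon as such a human point enters or all depths exceed $\lambda$. In every round that we consider, all depths are thus nonnegative and one is at most $\lambda$.

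For a user of the AI, let $\beta=\theta-R$ and let $y=R-g$ be the depth of her output. Her likelihood is proportional to $\exp(-\eta\delta-u\delta^2/2)$, where $\eta=u\beta+\sqrt uZ$. Also, $dy/dZ=-\sqrt uV$.

Say that a corpus has a $(v,\mu)$-*cushion*, with $\mu\le v$, if its points of depth at most $v$ have mean depth at least $\mu$ or there are no such points. We first study three kinds of users. We then create a cushion, narrow it, and show that it holds back every output.

*Pushing users.* These have $\sqrt u\beta\ge L^3$. We claim that $y\ge\lambda L^{-3}$ for typical noise.

For typical noise, $\eta\ge u\beta/2$. Up to negligible mass, the posterior lies within $L^2/(u\beta)$ of the smallest depth. Up to negligible terms, it follows that $V\le L^2y/(u\beta)$ and $|dy/dZ|\le y/L$. If $y<\lambda L^{-3}$ for one typical $Z$, Grönwall's inequality gives $y\le8\lambda L^{-3}$ for all of them. This is less than $\beta$, by (4). Since $\beta\le2$ and $u\ge1$, (5) then gives $c\lambda/u\le C\lambda/(uL)$, a contradiction.

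*Flat users.* A user who is not pushing is *flat at scale $v$* if $\sqrt u\,v\le L^{-4}$ or $\beta\le-v-L/\sqrt u$. Silent users are included. We claim that a $(v,\mu)$-cushion gives her $y\ge\mu/3$ for typical noise.

In both cases, $\eta v+uv^2\le1$. On $[0,v]$, her likelihood is therefore $e^{-\delta/v}$ times a nondecreasing function. The posterior mean depth conditional on $\delta\le v$ is at least the mean under the weights $e^{-\delta/v}$, which is at least $\mu/e$. Deeper points have depth above $\mu$.

A user who is neither pushing nor flat at scale $v$ satisfies
$$u>L^{-8}v^{-2},\qquad|\beta|\le L^7v.\tag{6}$$

*Local users.* These have $|\beta|\le\sqrt\lambda L^{11}$ and $u\ge L^{-11}/\lambda$. We claim that, for an absolute constant $k\ge3$,
$$u\le L^k/\lambda,\qquad V\le\lambda L^k\ \text{ for typical noise},\qquad\mathbb P(y>\sqrt\lambda L^{-k})\ge L^{-k}.\tag{7}$$

At precisions $u$ and $u/2$, with typical noise, the posterior lies at depths at most $W=\sqrt\lambda L^{12}$, up to negligible mass. Deleting the deeper points changes both fidelity errors negligibly. Halving $u$ saves $c\lambda$, so Lemma 1(i) with $\rho=W$ gives $c\lambda\le C(W\sqrt{L/u}+L/u)$. Hence $u\le L^{26}/\lambda$.

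Up to negligible terms, $y\le W$, $V\le Wy$, and $|g-\theta|\le2W$. By (5), $\mathbb Ey\ge c\lambda/(uW^3)\ge c\sqrt\lambda L^{-62}$. These bounds give (7) with $k=75$.

*Step 1: a wide cushion.* We show that, if rounds $t$ and $t+1$ are representative, one of $X_t,X_{t+1},X_{t+2}$ has an $(8w,\mu_1)$-cushion with $\mu_1=\lambda L^{-C}$. Under the second hypothesis of the lemma, $X_t$ has one. Assume that $R-m\ge4w$.

Consider the users with $-\sqrt\lambda\le\beta\le0$, who have population mass at least $c\sqrt\lambda$. By (4), they satisfy $\mathbb P(y\le w)\ge1/2$, so they are not silent. They fall into two groups.

The first group has $\mathbb P(y>w)\ge\lambda^5$. Since $y$ is $\lambda^{-3/2}$-Lipschitz in $Z$, Lemma 2(i) gives $\mathbb P(w<y\le2w)\ge\lambda^8$.

The second group has $\mathbb P(y>w)<\lambda^5$. We show that its members are local. This is clear if $u>1/\lambda$. Otherwise, for typical noise, the posterior lies at depths at most $CL/\sqrt{1+u}$, up to negligible mass. So $V\le CLy/\sqrt{1+u}$, up to a negligible term, and (5) gives
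$$\frac{c\lambda}{1+u}\le\frac{CLw^3}{\sqrt{1+u}}+C\lambda^5.$$
Hence $u\ge L^{-9}/\lambda$, as required. By (7), these users land at a depth in $(\sqrt\lambda L^{-k},w]$ with probability at least $L^{-k}/2$.

If the second group has at least half of the mass, then a share $c\sqrt\lambda L^{-k}$ of $X_{t+1}$ lies at those depths. This gives the cushion. Otherwise, $X_{t+1}$ has a point with depth in $(w,2w]$. By Lemma 4(ii), a share $cw$ of $X_{t+2}$ then has depth in $[w/2,3w]$, which also gives the cushion.

*Step 2: a narrow cushion.* Consider the round that uses the corpus from Step 1, and condition on its types. By (6), every user of the AI is pushing, flat at scale $8w$, or local. For typical noise, the first two kinds have $y\ge\mu_2$, where $\mu_2=\min\{\mu_1/3,\lambda L^{-3}\}$.

Let $v_0=\sqrt\lambda L^{-k-4}$. For a local user, let $\tilde y$ be the depth obtained after clipping $Z$ to $[-L,L]$. By (7), $\tilde y$ is $\sqrt\lambda L^{2k}$-Lipschitz in $Z$, and $\mathbb P(\tilde y>v_0/2)\ge L^{-k}/2$. Lemma 2(i) gives
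$$\mathbb P(v_0/2<\tilde y\le v_0)\ge q\,\mathbb P(\tilde y\le v_0/2),\qquad q=L^{-C}.$$
By Lemma 2(ii), with probability at least $q/5$, all noise is typical and the outputs of local users at depths at most $v_0$, if any, have mean depth at least $qv_0/8\ge\mu_2$. Human points have depth at least $\sqrt\lambda>v_0$. The next corpus therefore has a $(v_0,\mu_2)$-cushion.

*Step 3: the edge moves.* In the following round, a user who satisfied (6) with $v=v_0$ would be local and have $u>L^{2k}/\lambda$. This contradicts (7). So every user of the AI is pushing or flat at scale $v_0$. Except with negligible probability, all their outputs have depth at least $\mu_2/3$, and this persists until time $t+4$. ∎

Let $G_t$ be the length of the longest gap between consecutive points of $X_t$. Set $h=\lambda^{1/10}$ and $\tau=\lambda^{3/4}$.

**Lemma 6 (Interior gaps close).** *If rounds $t-1$ and $t$ are representative and the window of $X_{t+1}$ lies inside that of $X_{t-1}$, then $G_{t+1}\le\max\{h,G_{t-1}-\tau\}$.*

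*Proof.* Suppose that $X_{t+1}$ has a gap $(a,b)$ whose length $G$ exceeds this bound. Let $z$ be its midpoint. We show that the mean of $X_t$ must be close to both $a$ and $b$.

By Lemma 4(i), $D_{t-1}(z)$ and $D_t(z)$ are at least $G/2-\tau$. So $J=(a+\tau,b-\tau)$ contains no point of the three corpora. Since $G_{t-1}<G+\tau$, the corpus $X_{t-1}$ has points within $2\tau$ of both $a$ and $b$.

Call a type *stray* if its output falls in $J$ with probability at least $\lambda^{15}$. In rounds $t-1$ and $t$, stray types have mass at most $\lambda^5$, because no output falls in $J$.

*Step 1: both ends attract mass.* Suppose that the corpus has a point within $C\tau$ of $b$, and that $\theta\in[z+\lambda^{2/3},z+G/4]$ is not stray. We claim that her output is within $C'\tau$ of $b$ with probability at least $0.9$, for a large constant $C'$.

By (4), the variable $(Y-\theta)^2-(b-\tau-\theta)^2$ has mean at most $CG\tau$. It is at least $-4$ on $J$ and nonnegative off $J$. It is at least $G\lambda^{2/3}$ when $Y\le a+\tau$, and at least $C'G\tau/2$ when $Y\ge b+C'\tau$. Markov's inequality proves the claim.

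Applied in round $t-1$, the claim and its mirror image show that a share $cG$ of $X_t$ lies within $C\tau$ of each of $a$ and $b$. Let $(a_1,b_1)$ be the gap of $X_t$ containing $J$, and let $z_1$ be its midpoint. Its ends are within $C\tau$ of $a$ and $b$.

Fix a type that is not stray in round $t$ and has $\xi=\theta-z_1\in[2\lambda^{2/3},3\lambda^{2/3}]$. She uses the AI, since $\theta\in J$. By the claim, her output is within $C\tau$ of $b$ with probability at least $0.9$.

*Step 2: her precision satisfies $\sqrt u\,G<8L^2$.* Suppose otherwise, and consider $u'\in\{u,u/2\}$ with typical noise, so that $|s-z_1|\le G/8$. If $s\ge z_1+1/\sqrt{u'}$, then the posterior lies on $[b_1,b_1+2L^2/(u'G)]$, up to negligible mass. If $s\le z_1-1/\sqrt{u'}$, then likewise $g\le z$.

If $u\xi^2>20\log(1/\lambda)$, the first event has probability at least $1-2\lambda^2$ at both precisions. Both fidelity errors then equal
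$$(b_1-\theta)^2+O(L^2/u+\lambda^2)=(b_1-\theta)^2+o(\lambda).$$
Halving $u$ saves $c\lambda$, which contradicts optimality.

If $u\xi^2\le20\log(1/\lambda)$, the second event has probability at least $\lambda^{11}$ at precision $u$. Since $\mathbb P(g>z)\ge0.9$, Lemma 2(i) gives $\mathbb P(z<g\le z+G/4)\ge\lambda^{15}$. She is then stray, which is again a contradiction.

*Step 3: the corpus mean is near $b$.* This is immediate if she is silent. Otherwise, $g$ is increasing in $Z$, so it is within $C\tau$ of $b$ for all $Z\in[-1,0]$. For these $Z$ and any $x$ within $C\tau$ of $a$,
$$u\big[(s-x)^2-D_t(s)^2\big]\le C.$$
Indeed, if $s\ge a_1$, the left side is at most $CuG\xi=o(1)$ by Step 2. If $s<a_1$, then $|s-x|\le1/\sqrt u+C\tau$, and $u\tau^2\le1$.

The posterior therefore puts mass at least $cG$ near $a$, and $V\ge cG^3$. Integrating $dg/dZ=\sqrt uV$ over $[-1,0]$ gives $c\sqrt u\,G^3\le C\tau$, so $u\le C\lambda^{9/10}$. At $Z=0$, the likelihood varies by a factor of at most $e^{2u}$, so $g$ is within $Cu$ of the mean of $X_t$. That mean is thus within $G/4$ of $b$.

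The mirror argument places it within $G/4$ of $a$, which is impossible. ∎

*Proof of Theorem 3.* With probability tending to one, $D_0\le\lambda$ and all rounds up to $2N$ are representative. Then $G_0\le h$, and $G_1\le h$ by Lemma 4(i). The windows are nested, so Lemma 6 gives $G_t\le h$ throughout.

For $\theta$ inside the window, (4) gives $\mathbb E(Y-\theta)^2\le h^2/4+\alpha$. For $\theta$ outside it, $(Y-\Pi_t(\theta))^2\le(Y-\theta)^2-D_t(\theta)^2$, whose mean is at most $\alpha$. This proves (1). Lemma 4(i), applied at an edge, bounds its movement by $\sqrt{3\alpha}$.

The same lemma gives $D_t(\pm1)^2\le\lambda^2+3\alpha t$. At time $T$, one of these distances is at least one, which proves the lower bound on $T$.

For the upper bound, let $\omega$ be the width of the window. If $\omega<2\lambda/L$, everyone is silent. Indeed, for a user with $u>0$, (5) and $V\le\omega^2$ force $u\ge1$, and the cost $\lambda\mathcal I(1)$ exceeds the largest possible gain, $4\omega$.

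If $\omega\ge2\lambda/L$, Lemma 5 or its mirror image applies to the edge farther from the mean. Hence, in each block of four rounds, either collapse is certain or the expected decrease in width is at least $\lambda L^{-C}$. The total decrease is at most two, so $\mathbb E[T]\le L^C/\lambda$. ∎

## D. Results in Section 6

*Proof of Theorem 4.* For item 1, consider large $t$. The cost and the number of users then change by a factor of at most two over five consecutive rounds, which affects only the constants in Lemma 5. The last part of the preceding proof gives
$$\sum_{j\ge j_0}\lambda_{4j}\,(\log N_{4j})^{-C}\;\mathbb P(T>4j+4)\le2$$
for some $j_0$. The coefficients have a divergent sum when $\gamma<1$, so $\mathbb P(T=\infty)=0$.

For item 2, the failure probabilities $2e^{-\sqrt{N_t}/8}$ have a sum that tends to zero with $\lambda_0$. If $D_0\le\lambda_0$ and all rounds are representative, Lemma 4(i) gives, for all $t$ and $\theta$,
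$$D_t(\theta)^2\le\lambda_0^2+C\sum_j\lambda_j\log(1/\lambda_j)\le C\lambda_0\log(1/\lambda_0).$$
The bound on the optimal loss stated after (5) completes the proof. ∎

For the last two theorems, we work on the event that $D_0\le\lambda$ and all rounds up to $2N$ are representative. We also use the following consequence of Lemma 5.

**Repeated retreat.** *With probability tending to one, there is no stretch of $L^C/\lambda$ rounds before time $2N$ in which the upper edge never rises, stays at least $4w$ above the corpus mean, and no human point enters above the current edge minus $\sqrt\lambda$.*

To see this, let $\epsilon=\lambda L^{-C}$ and $p=L^{-C}$ be the drop and the probability in Lemma 5. Call a four-round block successful if the edge falls by $\epsilon$ or one of the three conditions fails. A human point as in Lemma 5 makes the first or third condition fail, so each block succeeds with conditional probability at least $p$. By the Chernoff bound, $\lceil L^2/(p\epsilon)\rceil$ blocks contain more than $2/\epsilon$ successes, except with negligible probability. The edge cannot fall by more than two. A union bound over starting times proves the claim.

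*Proof of Theorem 5.* Let $d_t=1-\max X_t=D_t(1)$. A user who works alone has $D_t(\theta)^2>\Gamma-\alpha$, by the bound on her optimal loss. A user more than $\sqrt\Gamma$ above the edge always works alone. Hence a revival occurs whenever $d_t\ge\sqrt\Gamma+\lambda$, and every revival raises the edge by at least $\sqrt{\Gamma-\alpha}$.

By Lemma 4(i) and induction, $d_t^2\le(\sqrt\Gamma+\lambda)^2+3\alpha$ throughout. At a revival, therefore, $d_t=\sqrt\Gamma+O(\alpha)$ and $d_{t+1}=O(\alpha)$. This proves item 1. Since $d_t^2$ grows by at most $3\alpha$ per round, the lower bound in item 2 follows.

The same bounds hold for the lower edge, so the two edges stay a constant distance on either side of zero. By Lemma 4(ii), applied to the lowest point of the previous corpus, a constant share of each corpus is negative. The upper edge thus stays a constant distance above the mean. Types within $\sqrt\lambda$ of that edge use the AI, and a manual output beyond it is a revival. Repeated retreat now gives the upper bound in item 2.

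Between revivals, the windows are nested. By Lemma 6, $G_t\le h$ before the first revival and after any $5/\tau$ rounds without one. Inequality (1) follows as in Theorem 3, which proves item 3. ∎

*Proof of Theorem 6.* The windows are nested and contain $[a,b]$, so (1) holds as in Theorem 3. By Lemma 4(ii) at the point $a$, the upper edge stays a constant distance above the corpus mean from round one on. While that edge exceeds $b+\sqrt\lambda$, no human point enters within $\sqrt\lambda$ of it. By repeated retreat, the edge is at most $b+\sqrt\lambda$ after $L^C/\lambda$ rounds. The lower edge is symmetric. From then on, $\Pi_t(\theta)$ is within $\sqrt\lambda$ of $\theta$ clipped to $[a,b]$, and (1) gives the result. ∎
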